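# The Memory Required by Probabilistic Goal Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A policy that maximizes the probability of reaching a target reward in a Markov decision process must in general keep track of the reward collected so far. We ask how many memory values it needs, besides the current time and state, to come within $\epsilon$ of the optimal probability at the exact target. We take the worst case over all finite processes with horizon $T$. For integer rewards bounded by a constant and any sufficiently small fixed $\epsilon$, the answer is $\Theta(\sqrt T)$, whereas state augmentation uses $\Theta(T)$ values. Our upper bound grows only polylogarithmically with the size of the integer rewards. For unrestricted rewards, the answer is $\Theta(T/\epsilon)$ when $\epsilon\le c/\log^2T$. Moreover, for every $\delta>0$, some fixed $\epsilon>0$ already requires $T^{1-\delta}$ values for large $T$. As a by-product, the smallest read-once branching program that detects a coin bias $\beta$ has $\Theta(\beta^{-3})$ nodes.

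## 1 Introduction

In a probabilistic goal Markov decision process (MDP), the decision maker maximizes $Pr(X_\pi\ge V)$, where $X_\pi$ is the total reward of policy $\pi$ and $V$ is a given target. Xu and Mannor [2011] showed that Markovian policies can be suboptimal for this criterion, and that it is enough to add the accumulated reward to the state. With horizon $T$ and integer rewards in $[-K,K]$, the resulting policy carries a register with $2KT+1$ possible values. Their comparison leaves open everything between remembering nothing and remembering the whole sum. This paper asks how much of the register is needed.

The accumulated reward has long been used as a state variable for threshold criteria [White, 1993]. Later work studied the complexity of exact optimization [Haase and Kiefer, 2015], and algorithms and memory requirements for percentile constraints [Randour *et al.*, 2017]. The register can be shortened in two known ways. Rounding the rewards moves the target [Xu and Mannor, 2011; Brázdil *et al.*, 2013]. Rounding a monotone value function preserves it [Halman *et al.*, 2009; Gopalan *et al.*, 2011; Hoy and Nikolova, 2015], and in our setting gives about $T/\epsilon$ values. Chatterjee and Ibsen-Jensen [2012] studied the memory needed to keep time in finite-horizon MDPs. Here the clock is free.

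The closest lower bounds concern the *coin problem* [Brody and Verbin, 2010], in which a machine with a clock must detect a bias $\beta$ from $n$ tosses. Braverman *et al.* [2020] showed that guessing the majority of $n$ fair tosses requires $n^{\Omega(1)}$ memory values. Braverman *et al.* [2021] located the transition from logarithmically to polynomially many values at $\beta=n^{-1/3}$, which determines the number of bits up to a constant factor. We need the number of values up to a constant factor. We obtain it from a mass-moving inequality that Paterson *et al.* [2009] devised to bound the overhang of a stack of blocks.

Let $\mathrm{Mem}(T,K,\epsilon)$ be the worst-case number of memory values needed for loss at most $\epsilon$, with $K=\infty$ standing for arbitrary real rewards. We prove the following results, which to our knowledge are new except where credited.

1. For integer rewards, regardless of the numbers of states and actions,
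$$\mathrm{Mem}(T,K,\epsilon)=O\big(\epsilon^{-1}\sqrt{T\log(2/\epsilon)}\,\log^4(2K)\big).$$
2. For rewards in $\{-1,0,1\}$ and $\epsilon\le1/4000$, we have $\mathrm{Mem}(T,1,\epsilon)=\Omega(\min\{\sqrt T/\epsilon,\,T\})$. For fixed $K$ and fixed small $\epsilon$, the requirement is therefore $\frac12\log T+O(1)$ bits.
3. Large rewards destroy this saving. We have $\mathrm{Mem}(T,\infty,\epsilon)=\Theta(T/\epsilon)$ for $\epsilon\le1/(145\log^2T)$. For each $\delta>0$, there is also a fixed $\epsilon>0$ with $\mathrm{Mem}(T,\infty,\epsilon)\ge T^{1-\delta}$ for all large $T$.
4. Solving the coin problem with $n$ tosses and $m$ memory values requires $nm=\Omega(\beta^{-3})$, and this order is attained.

To illustrate, take the traveler of Xu and Mannor [2011] who must reach the airport in time. Suppose the route has $T$ links, each taking a bounded whole number of minutes. Whatever the road network, the traveler can nearly maximize the chance of catching the plane using about half the bits needed to store the elapsed time. In general MDPs, no smaller fraction suffices.

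## 2 Setup

We use the model of Xu and Mannor [2011]. An MDP $\langle T,\mathcal S,\mathcal A,\mathcal R,p,g\rangle$ has stages $t=0,\dots,T-1$, finite sets of states, actions and rewards, and an initial state $s_0$. When action $a$ is taken in state $s$ at stage $t$, the next state and the reward are drawn independently from $p_t(\cdot|s,a)$ and $g_t(\cdot|s,a)$. An *instance* is an MDP together with a target $V$. We write $\mathrm{opt}$ for the maximum of $Pr(X_\pi\ge V)$ over all history-dependent randomized policies.

An *$m$-memory policy* maintains a value $z_t\in\{1,\dots,m\}$ and consists of:

- an initial value $z_0$;
- a rule that chooses $a_t$ from $(t,s_t,z_t)$;
- a rule that chooses $z_{t+1}$ from $(t,s_t,z_t,a_t,r_t,s_{t+1})$.

Each of the three may be randomized. We count only the information carried between stages, and not the size of the rules. The *loss* of $\pi$ is $\mathrm{opt}-Pr(X_\pi\ge V)$.

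**Problem 1.** *Given $\epsilon\in(0,1)$ and positive integers $T,K$, determine $\mathrm{Mem}(T,K,\epsilon)$, the least $m$ such that every instance with horizon at most $T$ and integer rewards in $[-K,K]$ has an $m$-memory policy with loss at most $\epsilon$. Determine also $\mathrm{Mem}(T,\infty,\epsilon)$, defined in the same way for arbitrary real rewards.*

Throughout, $\log$ has base 2 and $x^+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants whose values may change.

## 3 Comparison of policy sets

The 1-memory policies are the Markovian ones. At the other extreme, state augmentation gives $\mathrm{Mem}(T,K,\epsilon)\le2KT+1$ [Xu and Mannor, 2011, Theorem 3]. Their averaging argument against randomization applies at every memory size.

**Theorem 1.** *For every $m$-memory policy there is a deterministic $m$-memory policy with no larger loss.*

*Proof.* Draw in advance the initial value, and the output of each rule on each possible argument. The arguments include the time, so none occurs twice in a run, and the law of the run is unchanged. The policy is therefore a mixture of deterministic $m$-memory policies. One of them does at least as well as the mixture. □

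We may thus assume determinism in lower bounds and use randomization in upper bounds.

**Example 1.** Let $V=0$ and let $n$ be odd. The first $n$ rewards are independent fair signs. The decision maker then either stops or takes a gamble. The gamble leads with equal probability to a state paying $+1$ or a state paying $-1$, for the next $n+1$ stages. Every Markovian policy succeeds with probability $1/2$, while $\mathrm{opt}=3/4$. To approach the optimum, a policy must guess the majority of the signs.

## 4 Memory complexity

This section contains the lower bounds.

### 4.1 Integer Reward

**Theorem 2.** *For $\epsilon\le1/4000$,*
$$\mathrm{Mem}(T,1,\epsilon)\ge c\min\{\sqrt T/\epsilon,\ T\}.$$
*The instances used have $O(1/\epsilon)$ states and actions.*

The proof rests on a lemma about *coin programs*. A coin program is a finite acyclic directed graph with a start node. At each non-sink node, a fresh coin is tossed to select one of two outgoing edges. Each sink carries an output $f\in[-1,1]$. When heads has probability $q\in(0,1)$, we score a head as $2(1-q)$ and a tail as $-2q$. Let $S$ be the total score of the coins tossed.

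**Lemma 1.** *A coin program with $N$ non-sink nodes satisfies $|\mathbb E(fS)|\le(2N)^{1/3}$.*

*Proof.* To *sweep* an interval means to move all the mass of a probability measure that lies in the interval to its two endpoints, preserving the mean. We first dominate the program by $N$ sweeps, and then bound the effect of these sweeps. The use of such extreme moves, and the second-moment and spread argument in Step 2, are due to Paterson *et al.* [2009].

*Step 1.* Discard unreachable nodes, and add an initial edge entering the start node. For each edge or node $e$, let $p_e$ be the probability of visiting it. Let $y_e$ be the conditional mean of the score accumulated at that visit. For a non-sink node $v$, the number $y_v$ is the weighted mean of $y_e$ over its incoming edges. Its two outgoing edges have their $y$-values at the endpoints of
$$I_v=[\,y_v-2q,\ y_v+2(1-q)\,],$$
again with weighted mean $y_v$.

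List the non-sink nodes in topological order. Let $\nu_0$ be the unit mass at zero, representing the initial edge. Obtain $\nu_k$ from $\nu_{k-1}$ by replacing the incoming edges of the $k$th node $v$ with its outgoing edges, where edge $e$ is represented by mass $p_e$ at $y_e$. In parallel, let $\mu_0=\nu_0$, and obtain $\mu_k$ from $\mu_{k-1}$ by sweeping $I_v$.

We claim that $\int\psi\,d\nu_k\le\int\psi\,d\mu_k$ for every convex $\psi$. Let $\psi_v$ be $\psi$ with its graph over $I_v$ replaced by the chord. Then $\psi_v$ is convex and $\psi_v\ge\psi$. The outgoing edges of $v$ contribute $p_v\psi_v(y_v)$ to $\int\psi\,d\nu_k$. Jensen's inequality on the incoming edges, followed by induction, gives
$$\int\psi\,d\nu_k\le\int\psi_v\,d\nu_{k-1}\le\int\psi_v\,d\mu_{k-1}=\int\psi\,d\mu_k.$$
The measure $\nu_N$ represents the edges entering sinks. Writing $M_k=\int y^2\,d\mu_k$, we obtain
$$|\mathbb E(fS)|\le\int|y|\,d\nu_N\le\sqrt{M_N}.$$

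*Step 2.* Let $F_k$ be the distribution function of $\mu_k$, and define its spread by
$$G_k=\iint|y-y'|\,d\mu_k(y)\,d\mu_k(y')=2\int F_k(1-F_k)\,dy.$$
The $k$th sweep replaces $F=F_{k-1}$ by its average $\bar F$ on an interval $I$ of length 2. If $y_0$ is the midpoint of $I$, then
$$G_k-G_{k-1}=2\int_I(F-\bar F)^2dy,\qquad M_k-M_{k-1}=2\int_I(y-y_0)(F-\bar F)\,dy.$$
Since $\int_I(y-y_0)^2dy=2/3$, the Cauchy–Schwarz inequality gives $(M_k-M_{k-1})^2\le\frac43(G_k-G_{k-1})$. Summing over $k$ and applying it again,
$$M_N^2\le\tfrac43NG_N\le\tfrac43N\sqrt{2M_N}.$$
Hence $M_N^{3/2}\le2N$. □

*Proof of Theorem 2.* We may assume that $T$ is large. Let $n$ be the largest odd integer with $4n+3\le T$, and put
$$h=\lceil32\sqrt n\,\rceil,\qquad R=\Big\lfloor\min\Big\{\frac1{4000\epsilon},\frac n{2h}\Big\}\Big\rfloor\ge1.$$
The target is 0, and the MDP has three phases.

1. A class $i\in\{1,\dots,R\}$ is drawn uniformly and kept in the state for $n$ stages. The first $2ih$ of these pay $+1$ and the others pay 0. All classes then enter one common state.
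2. For $n$ stages, the rewards are independent fair signs. Call their sum $S$.
3. The decision maker chooses a bid $j\in\{1,\dots,2R\}$. With probability $\frac12+\frac j{4R}$, the process then pays $-1$ for $jh$ stages. Otherwise it pays $-1$ for $2n+1$ stages, which guarantees failure.

If $|S|<h$, the best bid is $j^*=2i-\mathbf 1_{\{S<0\}}$, and every other bid loses at least $1/(4R)$. Chebyshev's inequality gives $Pr(|S|\ge h)\le0.001$. A deterministic $m$-memory policy with loss at most $\epsilon$ therefore satisfies
$$Pr(j\ne j^*)\le4R\epsilon+0.001\le0.002.$$

During the second phase, the policy follows a layered graph whose nodes are the pairs (time, memory value). At most $nm$ nodes toss a coin, and the last node determines the bid. Only the start node depends on $i$.

Say that a node *belongs to class $i$* if, starting from it, the bid lies in $\{2i-1,2i\}$ with probability greater than $1/2$. A node belongs to at most one class. Let $N_i$ count the tossing nodes that belong to $i$, and let $e_i=Pr(j\ne j^*\mid i)$. The average over $i$ of $e_i/0.002+RN_i/(nm)$ is at most 2. So some class has
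$$e_i\le0.004,\qquad N_i\le2nm/R.$$

Run the graph from the start node of this class, and abort at the first node that does not belong to it. From such a node the original bid is wrong with probability at least $1/2$, so the probability of aborting is at most $2e_i$. Output $f=1$ if the run ends with bid $2i$, and $f=-1$ otherwise. This is a coin program with at most $N_i$ non-sink nodes, and $Pr(f\ne\operatorname{sign}S)\le3e_i\le0.012$.

Since $\mathbb ES^2=n$ and $\mathbb ES^4\le3n^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{n/3}$. Therefore
$$\mathbb E(fS)\ge\sqrt{n/3}-2\sqrt{0.012\,n}\ge\sqrt n/3.$$
Coins that come after an abort contribute nothing to this expectation, so Lemma 1 applies. It gives $(4nm/R)^{1/3}\ge\sqrt n/3$, that is, $m\ge R\sqrt n/108$. □

The lemma also determines the size of the smallest program for the coin problem.

**Corollary 1.** *Let $0<\beta\le1/4$. A coin program that distinguishes $q=\frac12+\beta$ from $q=\frac12-\beta$, with success probability at least $2/3$ in each case, has at least $\beta^{-3}/1024$ non-sink nodes. In particular, a possibly randomized machine with a clock, $n$ tosses and $m$ memory values needs $nm\ge\beta^{-3}/1024$. A program with $O(\beta^{-3})$ nodes exists.*

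*Proof.* Encode the answer as $f=\pm1$. Differentiating the probability of each path gives
$$\frac d{dq}\mathbb E_qf=\frac{\mathbb E_q(fS)}{2q(1-q)}.$$
For $q\in[\frac14,\frac34]$, this is at most $\frac83(2N)^{1/3}$ in absolute value. The same bound holds for mixtures of programs. The mean of $f$ must change by at least $2/3$ over an interval of length $2\beta$, so $(2N)^{1/3}\ge1/(8\beta)$.

For the last claim, use the standard sequential test. It counts heads minus tails, and stops at $\pm\lceil1/\beta\rceil$ or after $C\beta^{-2}$ tosses. □

### 4.2 General Reward

With large rewards, one can arrange that errors in opposite directions do not cancel. Both results of this subsection use the following *debt game*. Its target is 0, and it has a positive integer parameter $H$. Put $\Gamma=T+1$.

- The game begins with a reward $-\Gamma^{J_0}$. A sequence of *demands* follows, each with a nonnegative integer size $J$. Their times and sizes do not depend on the policy.
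- At a demand, the process is in one fixed state. The decision maker declares an integer $\theta\ge0$ without seeing $J$. With a given probability, an *audit* pays $\Gamma^{\theta+1}-1$ and ends the game. Otherwise the reward is $-\Gamma^{\theta+J}$.
- If no audit occurs, the last stage pays $\Gamma^U-1$, with $U$ uniform on $\{1,\dots,H\}$.

A demand takes two stages. The first moves to a state recording $\theta$ and whether there is an audit. The second pays the reward and forgets $\theta$.

The *level* $\ell$ is the largest exponent among the negative rewards so far. There are at most $T$ of them, so the total debt lies in $[\Gamma^\ell,\Gamma^{\ell+1}-1]$. An audit is therefore won exactly when $\theta\ge\ell$, and the last stage is won with probability $(1-\ell/H)^+$.

An unaudited demand changes the level to $\max\{\ell,\theta+J\}$. Write this as $\ell+J+\Delta$. If $\theta\ge\ell$, then $\Delta=\theta-\ell$. If $\theta<\ell$, which we call an *understatement*, then $-J\le\Delta\le0$.

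We compare a deterministic $m$-memory policy with the truthful policy, which always declares $\theta=\ell$. All levels and declarations below refer to the run in which no audit occurs. We use the memory bound in only one way: *at any given time, the policy has at most $m$ possible declarations.*

**Theorem 3.** *If $T\ge4$ and $\epsilon\le1/(145\log^2T)$, then $\mathrm{Mem}(T,\infty,\epsilon)\ge cT/\epsilon$.*

*Proof.* Let $k=\lfloor\log T\rfloor-1$, $n=2^k-1$ and $w=\lfloor1/(145k\epsilon)\rfloor$. Then $w\ge k$. For $1\le t\le n$, let $w_t$ be $w$ times the largest power of 2 dividing $t$. Put $w_0=wk2^k$, so that
$$N:=\sum_{t=0}^nw_t=\tfrac32wk2^k\le3wkn.$$
There are $n$ consecutive demands. The variables $J_0,\dots,J_n$ are independent, with $J_t$ uniform on $\{0,\dots,w_t-1\}$. Declarations lie in $\{0,\dots,N\}$. Set $H=4N$, and audit demand $t$ with probability $2w_t/H$. The horizon is $2n+2\le T$.

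Let $\ell_t$ be the level after demand $t$. Define $d_t=w_t$ if that demand is understated, and $d_t=\Delta_t$ otherwise. Put $D=\sum_{t=1}^n\mathbb Ed_t$.

Levels never exceed $H$, and the probability $P$ of no audit is at least $1/2$. Comparison with the truthful policy gives
$$\text{loss}\ \ge\ \frac PH\sum_{t=1}^n\mathbb E\big(2w_t\mathbf 1_{\{\theta_t<\ell_{t-1}\}}+\Delta_t\big)\ \ge\ \frac D{8N}.\tag{1}$$

We next show that small corrections cannot concentrate the level. For every finite set $A$ of integers,
$$Pr(\ell_t\in A)\le\frac{|A|}{w_0}+\sum_{j=1}^t\frac{2\,\mathbb Ed_j}{w(t-j+1)}.\tag{2}$$
Let $f_j(\ell)=Pr(\ell+J_{j+1}+\dots+J_t\in A)$. Then $\mathbb Ef_0(\ell_0)\le|A|/w_0$ and $\mathbb Ef_t(\ell_t)=Pr(\ell_t\in A)$. For $j<t$, the function $f_j$ has Lipschitz constant at most $1/\max_{j<i\le t}w_i$.

Put $w^*=\max_{j\le i\le t}w_i$, and condition on the history up to declaration $j$. We bound the conditional mean of $f_j(\ell_j)-f_{j-1}(\ell_{j-1})$.

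- Without an understatement, it equals $f_{j-1}(\ell_{j-1}+d_j)-f_{j-1}(\ell_{j-1})$, which is at most $d_j/w^*$.
- With an understatement, it is the mean of $f_j(\ell_{j-1}+J_j+\Delta_j)-f_j(\ell_{j-1}+J_j)$. This is at most 1. If $w^*>w_j$, it is at most $w_j/w^*$ by the Lipschitz bound. So it is again at most $d_j/w^*$.

Among $t-j+1$ consecutive integers, one is divisible by a power of 2 exceeding $(t-j+1)/2$. Hence $w^*\ge w(t-j+1)/2$, and summing over $j$ proves (2).

Now suppose that $m\le w_0/2$. Apply (2) with $A$ the set of possible declarations at demand $t+1$, and note that $d_{t+1}\ge1$ whenever $\ell_t\notin A$. Summing over $t=0,\dots,n-1$ and using $\sum_{j\le n}1/j\le k$, we get
$$D\ge n-\frac{nm}{w_0}-\frac{2kD}w\ge\frac n2-2D.$$
Thus $D\ge n/6$, and by (1) the loss is at least $1/(144wk)>\epsilon$. Consequently $\mathrm{Mem}(T,\infty,\epsilon)>w_0/2\ge cT/\epsilon$. □

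The restriction on $\epsilon$ arises because the demands are divided among $\log T$ sizes. To obtain a constant loss, we give all demands the same size and make their arrivals irregular on every time scale. The proof adds up entropy over scales, in the spirit of Hochman and Shmerkin [2012].

**Theorem 4.** *For every $\delta>0$ there is $\epsilon>0$ such that $\mathrm{Mem}(T,\infty,\epsilon)\ge T^{1-\delta}$ for all sufficiently large $T$.*

*Proof.* Fix an odd integer $b\ge3$, and put $\lambda=(b+1)/2$ and $\epsilon=b^{-4}$. Let $k$ be the largest integer with $2b^k+2\le T$.

*The instance.* Identify $b^k$ consecutive time slots with the leaves of an ordered $b$-ary tree of height $k$. The root is *active*. Each active internal node independently selects one of its children uniformly, and activates that child and all later children. A demand of size 1 occurs at each active leaf.

Given that a leaf is active, so are all later siblings of the leaf and of its ancestors. The selections in their subtrees are independent of the past. The law of the next demand time therefore depends only on the present one. The MDP draws this time after each declaration and stores it in a waiting state until it arrives.

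Let $Z_i$ be distributed as the number of demands below an active node of height $i$. These numbers form a branching process with offspring mean $\lambda$ and variance $(b^2-1)/12$. The usual variance formula gives
$$\mathbb EZ_i=\lambda^i,\qquad\mathbb E\big[(Z_i/\lambda^i)^2\big]\le1+\frac{(b^2-1)/12}{\lambda(\lambda-1)}=\frac43.\tag{3}$$
Put $N=\lambda^k$, $H=4bN$ and $J_0=0$. Declarations lie in $\{0,\dots,b^k\}$, and each demand is audited with probability $2/H$. Fix a deterministic $m$-memory policy with loss at most $\epsilon$.

*Corrections are rare.* Let $n$ be the number of demands and $n^-$ the number of understatements. Let $n^+$ be the sum of $\Delta$ over the other demands. Each understatement has $\Delta=-1$. So the final level is $n+n^+-n^-$, and $D:=n^++n^-=\sum|\Delta|$.

Given the demand times, the truthful policy has an advantage of at least
$$\Big(1-\frac2H\Big)^n\left[\frac{2n^-}H+\Big(1-\frac nH\Big)^+-\Big(1-\frac{n+n^+-n^-}H\Big)^+\right].$$
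The bracket is at least $\big(n^-+\min\{n^+,(H-n)^+\}\big)/H$. The advantage is thus always nonnegative, and it is at least $\min\{D,bN\}/(2H)$ when $n\le bN$. Therefore
$$\mathbb E\big(\min\{D,bN\}\,\mathbf 1_{\{n\le bN\}}\big)\le8bN\epsilon.\tag{4}$$

*A typical demand.* Let $Q$ be the probability measure on pairs (run, active leaf $\tau$) that gives each pair the probability of its run divided by $N$. Let $\theta$ be the declaration at $\tau$.

Fix $i\in\{1,\dots,k\}$, and let $v$ be the ancestor of $\tau$ of height $i$. Let $\ell^v$ be the level just before the first demand below $v$. Let $n^v$ count the demands below $v$ that precede $\tau$, and put $\theta^*=\ell^v+n^v$. We claim that
$$Q\big(|\theta-\theta^*|>\lambda^{i-1}\big)\le13/b.\tag{5}$$

Under $Q$, the total number of demands below $v$ has the size-biased law of $Z_i$. By (3), its mean is at most $\frac43\lambda^i$. The same applies to the root, with $i=k$. We exclude the following events in turn, bounding each outside the previous ones.

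- There are more than $bN$ demands in all, or more than $b\lambda^i$ below $v$. This has $Q$-probability at most $8/(3b)$.
- $D>bN$. By (4), this adds at most $8b\epsilon$.
- The demand at $\tau$ is understated. By (4), this adds at most $8b\epsilon$.
- The sum of $|\Delta|$ below $v$ exceeds $\lambda^{i-1}$. A run has at most $D/\lambda^{i-1}$ such nodes of height $i$, and each remaining one contains at most $b\lambda^i$ demands. By (4), this adds at most $8b^2\lambda\epsilon\le8/b$.

Outside these events, $|\theta-\theta^*|\le\lambda^{i-1}$. This proves (5).

*Entropy at one scale.* Write $\mathrm{Ent}$ for Shannon entropy under $Q$. Put $G=(\tau,\ell^v)$, $Y_j=\lfloor\theta/\lambda^j\rfloor$ and $Y_j^*=\lfloor\theta^*/\lambda^j\rfloor$.

Suppose $\tau$ lies below child number $a$ of $v$. Given $\tau$, the selections at different nodes remain independent, and the selection at $v$ is uniform on $\{1,\dots,a\}$. Moreover, $\ell^v$ depends only on selections outside the subtree of $v$. Given $G$, the number $n^v$ is therefore a sum of $B$ independent copies of $Z_{i-1}$ and one further independent term, where $B$ is independent and uniform on $\{0,\dots,a-1\}$.

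Consider a random walk with steps distributed as $Z=Z_{i-1}/\lambda^{i-1}$. Its expected number of visits to any half-open unit interval is at most the expected time to reach $[1,\infty)$ from 0. Truncating the steps at 1 does not change that time, and $\mathbb E\min\{Z,1\}\ge\mathbb E(Z-Z^2/4)\ge2/3$. The truncated walk stops below 2, so Wald's identity bounds the expected time by 3.

Each value of $Y^*_{i-1}$ thus has probability at most $3/a$ given $G$. Under $Q$, the probability of $a$ is proportional to $a$, so $\mathbb E_Q\log a\ge\frac1b\log(b!)\ge\log(b/e)$. It follows that
$$\mathrm{Ent}(Y^*_{i-1}\mid G)\ge\log b-C.$$
On the other hand, $Y_i^*-\lfloor\ell^v/\lambda^i\rfloor$ is a nonnegative integer with mean at most $7/3$, so $\mathrm{Ent}(Y_i^*\mid G)\le C$. Since $Y^*_{i-1}$ determines $Y^*_i$,
$$\mathrm{Ent}(Y^*_{i-1}\mid Y^*_i,G)\ge\log b-C.\tag{6}$$

Let $E$ be a special symbol on the event in (5), and otherwise let $E=(Y_{i-1}-Y^*_{i-1},\,Y_i-Y^*_i)$. Then $E$ has at most ten values. Given an ordinary value of $E$, the starred and unstarred variables differ by constants. Given the special value, $Y^*_{i-1}$ has at most $\lambda$ possibilities once $Y_i^*$ is known. By (5) and (6),
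$$\begin{aligned}\mathrm{Ent}(Y_{i-1}\mid Y_i,\tau)&\ge\mathrm{Ent}(Y_{i-1}\mid Y_i,G,E)\\&\ge\mathrm{Ent}(Y^*_{i-1}\mid Y^*_i,G)-\log10-\tfrac{13}b\log\lambda\ \ge\ \log b-C_0,\end{aligned}$$
where $C_0$ does not depend on $b$, $i$ or $k$.

*Summing over scales.* Given $\tau$, the declaration $\theta=Y_0$ has at most $m$ values. The chain rule gives
$$\log m\ge\sum_{i=1}^k\mathrm{Ent}(Y_{i-1}\mid Y_i,\tau)\ge k(\log b-C_0).$$
Choose $b$ with $C_0/\log b\le\delta/2$. Since $k\log b\ge\log T-O(\log b)$, the theorem follows. □

## 5 Small-memory policies

The policies in this section store an estimate $y$ of the accumulated reward $x$.

### 5.1 Integer Reward

Randomized rounding, as in approximate counting [Morris, 1978], makes the error in $y$ grow like $\sqrt T$. Two obstacles remain. First, the value function need not be smooth, so even unbiased rounding can lose value at every stage. We use an exponentially smoothed objective for which a suitable rounding loses nothing. Second, the accumulated error requires a safety margin, and an exact target may leave no room for one. We enlarge the margin, and coarsen the grid, only where doing so is cheap. Monotonicity shows that it is expensive at few grid points.

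**Theorem 5.** *For all positive integers $T,K$ and all $\epsilon\in(0,1)$,*
$$\mathrm{Mem}(T,K,\epsilon)\le C\epsilon^{-1}\sqrt{T\log(2/\epsilon)}\,\log^4(2K).$$

*Proof.* We may assume $|V|\le KT$, since otherwise all policies are equally good. We may also assume $\epsilon\ge1/(KT)$, since otherwise the bound $2KT+1$ suffices. Put $I=1+\lceil\log(KT)\rceil$, and for $0\le i\le I$ define
$$\delta_i=\frac\epsilon{3(i+1)^2},\qquad L_i=\ln\frac2{\delta_i},\qquad\kappa_i=\min\{2^i,K\},$$
$$\sigma_i=\max\Big\{2^i,\sqrt{T2^i\kappa_i/L_i}\Big\},\qquad u_i=4\sum_{j=1}^iL_j\sigma_j.$$
We have $L_i\ge1$ and $L_{i+1}\sigma_{i+1}\ge\sqrt2\,L_i\sigma_i$. Hence $u_i\le14L_i\sigma_i$.

At *scale* $i$ the grid is $2^i\mathbb Z$, the safety margin is $u_i$, and the terminal payoff is
$$\phi_0(y)=\mathbf 1_{\{y\ge V\}},\qquad\phi_i(y)=\big(1-e^{-(y-V-u_i)/\sigma_i}\big)^+\quad(i\ge1).$$
Let $W_i(t,s,y)$ be the maximum expected value of $\phi_i(y+\text{remaining reward})$ over all policies starting from $(t,s)$. It satisfies the Bellman equation
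$$W_i(t,s,y)=\max_a\mathbb E\,W_i(t+1,s',y+r).$$
The function $W_0$ is nondecreasing in $y$, and $W_0(0,s_0,0)=\mathrm{opt}$. For $i\ge1$ we need two more facts.

**(a)** $W_i(t,s,y)$ is a convex function of $e^{-y/\sigma_i}$. This holds for each translate of $\phi_i$, and is preserved by expectations and maxima.

**(b)** With $h_i=15L_i\sigma_i$,
$$W_0(t,s,y-h_i)-\delta_i/2\le W_i(t,s,y)\le W_0(t,s,y).$$
Indeed, the same inequalities hold for the terminal payoffs.

Call a pair $(i,y)$ *retained* at $(t,s)$ if $i<I$, $y\in2^i\mathbb Z$ and
$$W_i(t,s,y)-W_{i+1}(t,s,y)>\delta_i.$$
The memory holds either a retained pair or the symbol "abandon". It is maintained by the following procedure.

- **Input:** a time $t$, a state $s$, a scale $i<I$ and an integer $y$.
- **Output:** a pair retained at $(t,s)$, or "abandon".
- **Algorithm:**
  1. If $y\notin2^i\mathbb Z$, replace it by one of its two neighbors in $2^i\mathbb Z$. Choose the probabilities so that the expectation of $e^{-y/\sigma_i}$ is unchanged.
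  2. If $(i,y)$ is retained, output it.
  3. Increase $i$ by one. If $i=I$, output "abandon". Otherwise return to Step 1.

The policy starts by applying the procedure to $(0,s_0,0,0)$. With memory $(i,y)$, it takes an action attaining the Bellman maximum for $W_i(t,s,y)$. After observing $r$ and $s'$, it applies the procedure to $(t+1,s',i,y+r)$. After abandoning, it follows an arbitrary Markovian policy.

*Number of memory values.* Fix $(t,s)$ and suppress it from the notation. By (b), a retained pair satisfies $W_0(y)-W_0(y-h_{i+1})>\delta_i/2$. Since $W_0$ is monotone with values in $[0,1]$, telescoping gives
$$\sum_{y\in2^i\mathbb Z}\big(W_0(y)-W_0(y-h_{i+1})\big)\le\lceil h_{i+1}/2^i\rceil.$$
So at most $2\lceil h_{i+1}/2^i\rceil/\delta_i$ pairs are retained at scale $i$. Memory labels can be assigned separately for each $(t,s)$. The number of labels needed is thus at most
$$1+\frac C\epsilon\sum_{i=1}^Ii^2\Big(L_i+\sqrt{TL_i\min\{1,K/2^i\}}\Big).$$
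Because $L_i\le C\log(2KT)$, the terms $i^2L_i$ sum to at most $C\log^4(2KT)\le C\sqrt T\log^4(2K)$. For the other terms, use $L_i\le Ci\log(2/\epsilon)$ and the geometric decay beyond $i=\log K$. They sum to at most $C\sqrt{T\log(2/\epsilon)}\log^{7/2}(2K)$. This gives the stated size.

*Value of the estimate.* Follow $\Phi=W_i(t,s,y)$ through the run and through every step of the procedure. On abandonment, freeze it at its value with $i=I$. Initially $\Phi=\mathrm{opt}$. A transition of the MDP preserves its conditional expectation. By (a) and Jensen's inequality, rounding does not decrease that expectation. Passing from scale $i$ to $i+1$ costs at most $\delta_i$ and happens at most once. Therefore
$$\mathbb E\,\Phi_{\rm end}\ge\mathrm{opt}-\sum_i\delta_i.\tag{7}$$

*Error of the estimate.* The difference $y-x$ is the sum of all rounding increments. None occurs at scale 0. At a scale $i\ge1$, the rounding on entry changes $y$ by at most $2^i\le L_i\sigma_i$. There are at most $T$ further roundings at that scale, each starting within distance $\kappa_i$ of the grid.

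The increment $\xi$ of such a rounding takes two values $-a_1$ and $a_2$, where $a_1+a_2=2^i\le\sigma_i$ and $a_1a_2\le2^i\kappa_i$. Solving $\mathbb Ee^{-\xi/\sigma_i}=1$ for the two probabilities gives, conditionally on the past,
$$\mathbb Ee^{\xi/\sigma_i}=1+(1-e^{-a_1/\sigma_i})(e^{a_2/\sigma_i}-1)\le1+\frac{2a_1a_2}{\sigma_i^2}\le e^{2L_i/T}.$$
The running product of the factors $\exp(\xi/\sigma_i-2L_i/T)$ is therefore a nonnegative supermartingale. By the maximal inequality, the probability that the sum of these increments ever reaches $3L_i\sigma_i$ is at most $e^{-L_i}=\delta_i/2$.

Hence, outside an event of probability at most $\frac12\sum_i\delta_i$, we have $y-x\le u_i$ whenever the scale is $i$, and $y-x\le u_{I-1}$ on abandonment.

Consider a run outside that event. If it is abandoned, then $y$ plus any possible remaining reward is at most $KT+u_{I-1}\le V+u_I$, so $\Phi_{\rm end}=0$. If it is not abandoned and $\Phi_{\rm end}=\phi_i(y)>0$, then $y\ge V+u_i$, and so $x\ge V$. In both cases $\Phi_{\rm end}$ is at most the indicator of success. With (7), the loss is at most $\frac32\sum_i\delta_i<\epsilon$. □

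### 5.2 General Reward

The upper bound matching Theorem 3 comes from the known method of rounding a monotone value function [Halman *et al.*, 2009; Gopalan *et al.*, 2011; Hoy and Nikolova, 2015]. We include the proof for completeness.

**Theorem 6.** $\mathrm{Mem}(T,\infty,\epsilon)\le T/\epsilon+1$.

*Proof.* For each $(t,s)$, the function $W_0(t,s,\cdot)$ is a right-continuous step function increasing from 0 to 1. For $1\le j\le T/\epsilon$, let $y_j$ be the least point at which it is at least $j\epsilon/T$. Put $y_0=-\infty$, with value 0.

Start with the estimate $y=0$. At each stage, round $y$ down to the nearest $y_j$ and store $j$. Act optimally for the rounded estimate, and add the observed reward to it. Each of the $T$ roundings lowers $W_0$ by at most $\epsilon/T$. The final estimate therefore reaches $V$ with probability at least $\mathrm{opt}-\epsilon$, and it never exceeds the true total reward. □

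The linear lower bound depends on the target being exact. Combining Theorem 5 with the discretization of Xu and Mannor [2011] shows that a slight relaxation restores the square root.

**Corollary 2.** *Suppose the rewards are real numbers in $[-K,K]$, and let $0<\eta\le K$. There is a policy $\pi$ with at most $C\epsilon^{-1}\sqrt{T\log(2/\epsilon)}\log^4(2KT/\eta)$ memory values such that $Pr(X_\pi\ge V-\eta)\ge\mathrm{opt}-\epsilon$.*

*Proof.* Round each reward down to a multiple of $\eta/T$. This lowers every total by an amount between 0 and $\eta$. A policy for the rounded MDP can imitate any original policy by sampling the discarded remainders. The rounded optimum at target $V-\eta$ is thus at least $\mathrm{opt}$. Rescale the rewards, and apply Theorem 5 with reward bound $\lceil KT/\eta\rceil$. □

## 6 Conclusion and Discussions

The memory needed to pursue a probabilistic goal depends on the size of the rewards. For bounded integer rewards and a fixed small loss, the worst case is $\Theta(\sqrt T)$ values. For unrestricted rewards and an exact target, it is $\Theta(T/\epsilon)$ once $\epsilon\le c/\log^2T$, and the exponent of $T$ tends to 1 as a fixed $\epsilon$ tends to 0. The lower bounds also apply to chance constrained MDPs, since meeting the constraint $Pr(X_\pi\ge V)\ge\mathrm{opt}-\epsilon$ already requires that much memory.

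Three questions remain open. First, for fixed $K$ our bounds differ by a factor of order $\sqrt{\log(1/\epsilon)}$. Second, the rewards in Theorems 3 and 4 have polynomially many bits in $T$ and $1/\epsilon$, and we have not determined how the requirement passes from $\sqrt T$ to $T$ as the number of bits grows. Third, for unrestricted rewards and a fixed $\epsilon$, we do not know whether the exponent of $T$ equals 1.

## References

[Braverman *et al.*, 2020] M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *Proceedings of FOCS*, 2020.

[Braverman *et al.*, 2021] M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. In *Proceedings of FOCS*, 2021.

[Brázdil *et al.*, 2013] T. Brázdil, T. Chen, V. Forejt, P. Novotný, and A. Simaitis. Solvency Markov decision processes with interest. In *Proceedings of FSTTCS*, 2013. arXiv:1310.3119.

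[Brody and Verbin, 2010] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. In *Proceedings of FOCS*, 2010.

[Chatterjee and Ibsen-Jensen, 2012] K. Chatterjee and R. Ibsen-Jensen. Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617, 2012.

[Gopalan *et al.*, 2011] P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, and E. Vigoda. An FPTAS for #Knapsack and related counting problems. In *Proceedings of FOCS*, 2011.

[Haase and Kiefer, 2015] C. Haase and S. Kiefer. The odds of staying on budget. In *Proceedings of ICALP*, 2015. arXiv:1409.8228.

[Halman *et al.*, 2009] N. Halman, D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, 34(3), 2009.

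[Hochman and Shmerkin, 2012] M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. *Annals of Mathematics*, 175(3), 2012.

[Hoy and Nikolova, 2015] D. Hoy and E. Nikolova. Approximately optimal risk-averse routing policies via adaptive discretization. In *Proceedings of AAAI*, 2015.

[Morris, 1978] R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 21(10), 1978.

[Paterson *et al.*, 2009] M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick. Maximum overhang. *American Mathematical Monthly*, 116(9), 2009.

[Randour *et al.*, 2017] M. Randour, J.-F. Raskin, and O. Sankur. Percentile queries in multi-dimensional Markov decision processes. *Formal Methods in System Design*, 50, 2017. arXiv:1410.4801.

[White, 1993] D. J. White. Minimizing a threshold probability in discounted Markov decision processes. *Journal of Mathematical Analysis and Applications*, 173, 1993.

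[Xu and Mannor, 2011] H. Xu and S. Mannor. Probabilistic goal Markov decision processes. In *Proceedings of IJCAI*, 2011.
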